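\documentclass{llncs}
\usepackage{amsmath,amsfonts}
\numberwithin{equation}{section}
\newtheorem{ass}{Assumption}

\def\Pr{\mathbb{P}}
\def\Ex{\mathbb{E}}
\def\Rl{\mathbb{R}}
\def\t{{^\top}}
\def\e{{\rm e}}
\def\th{\theta}
\def\eps{\varepsilon}
\def\yo{y_{\rm obs}}
\def\ths{\theta_\star}
\def\tho{\theta_\circ}
\def\thd{\theta^\dagger}
\def\them{\hat\theta_m}
\def\uo{u_\circ}

\begin{document}

\title{The Cost of Adaptive Monte Carlo Maximum Likelihood
in the Weakly Dependent Autologistic Model}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{The cost of adaptive MCML}
\institute{}
\maketitle

\begin{abstract}
The adaptive Monte Carlo maximum likelihood algorithm of Miasojedow, Niemiro,
Palczewski and Rejchel averages unbiased estimates of a norming constant. It is
consistent in a fixed model. We determine what consistency costs in the
autologistic model with $N$ sites, zero field and interaction $\beta$, as
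$\beta\to0$ and $\nu=N\beta^2\to\infty$. The algorithm uses pseudo-likelihood
instrumental densities and the Gibbs sampler, starts at the origin, and may adapt
its control parameter within a compact set by any rule. With $\e^{o(\nu)}$
simulations its estimate either does not exist, or is of larger order than
$\beta$, or overstates the interaction by a factor of at least $2-o(1)$. The least
number of simulations for which some rule and some tuning make the relative error
vanish is $\exp\{((1-1/\sqrt3)^2+o(1))\nu\}$. We also compute the bias behind these
results in exponential families with a smooth large-system limit, assuming exact
sampling, concentrated log-weights and control parameters close to the target.
\end{abstract}

\section{Introduction}

Monte Carlo maximum likelihood (MCML) replaces an intractable norming constant by a
simulated one and maximizes the resulting likelihood \cite{GT,Geyer}. It depends on
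a control parameter, which should be close to the unknown maximizer. Miasojedow,
Niemiro, Palczewski and Rejchel \cite{MNPR} proposed to adapt this parameter during
the run. Each iteration of their algorithm gives an unbiased estimate of the norming
constant by importance sampling, resampling and MCMC, and these estimates are
averaged. For an exponential family on a fixed finite space they prove consistency
under every adaptation rule with values in a compact set, and asymptotic normality
if the control parameter converges \cite[Prop.~3, Thm.~4]{MNPR}. In their experiments
with the autologistic model the algorithm recovers well from a start at the origin.
We ask how far these results extend to large lattices.

Earlier work leaves this open. The theory of adaptive importance sampling shows that
poor early iterations do not affect the limit law \cite{PD}, although some adaptive
resampling schemes inflate the asymptotic variance \cite{Atchade}. Both results
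concern a fixed model. In growing models importance weights degenerate \cite{BBL},
and non-adaptive MCML can need exponentially many draws \cite{CDMR}. For a single
instrumental density, the cost of estimating a norming constant is well understood
\cite{CD,BS}. However, in one iteration of the algorithm of \cite{MNPR} the weights
enter only through a common factor, which does not affect the maximizer. So a bad
estimate of the norming constant need not give a bad estimate of the parameter.

We show that the harm is done when iterations are averaged. Each of them typically
underestimates the norming constant, by an exponential factor which depends on the
control parameter. Section~\ref{Pool} computes the resulting bias under idealized
assumptions. Sections~\ref{Auto} and~\ref{Lower} treat the actual algorithm, with
pseudo-likelihood instrumental densities and the Gibbs sampler, in the autologistic
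model with zero field, $\beta\to0$ and $\nu=N\beta^2\to\infty$. We find the Monte
Carlo log-likelihood to leading order under an arbitrary adaptation rule with values
in a compact set. For a start at the origin this has the following consequences.
\begin{itemize}
\item With $\e^{o(\nu)}$ simulations, every estimate of order $\beta$ overstates the
interaction by a factor of at least $2-o(1)$. The constant $2$ is optimal
(Theorem~\ref{Factor}).
\item The relative error can be made to vanish with $\e^{\rho\nu}$ simulations if
$\rho>(1-1/\sqrt3)^2\approx0.179$, and cannot if $\rho$ is below this value. If a
single iteration costs $\e^{o(\nu)}$, the critical exponent is $1/3$. For ordinary
MCML at the origin it is $1$ (Theorem~\ref{Threshold} and Corollary~\ref{Cost}).
\end{itemize}
The limiting formula is of the type known from Derrida's random energy models
\cite{Derrida81,Derrida85}, whose link with the bias of exponential averages was
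used in \cite{PR}. The fractional moment and change of measure arguments are standard
in that subject. Here we apply them to adaptively chosen, dependent summands, and
then optimize over all adaptation rules.

\section{Averaging of unbiased estimates}\label{Pool}

Let $f_\th(y)=\exp[\th\t t(y)]$, $\th\in\Rl^d$, on a finite space. Put
$c(\th)=\sum_yf_\th(y)$ and $\pi_\th=f_\th/c(\th)$. Given data $\yo$, let $\ths$
maximize $\th\t t(\yo)-\log c(\th)$. For every $\psi$ let $P_\psi$ be a Markov kernel
preserving $\pi_\psi$.

A \textit{weighted draw} for $\psi$ is a random pair $(Y,W)$ with $W>0$ and
$\Ex W\phi(Y)=\sum_yf_\psi(y)\phi(y)$ for all functions $\phi$. In \cite{MNPR}, $Y$ has
an instrumental density $h_\psi$ and $W=f_\psi(Y)/h_\psi(Y)$. We also consider
\textit{annealed} draws with $K$ steps \cite{Neal}. Here $X_0\sim\pi_0$,
$X_k\sim P_{k\psi/K}(X_{k-1},\cdot)$ and
\[
 Y=X_{K-1},\qquad W=c(0)\exp\Big[\frac1K\sum_{k=0}^{K-1}\psi\t t(X_k)\Big].
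\]
A \textit{tuning} is a choice of positive integers $m,l,r,s,n$. The algorithm
repeats the following steps for $j=1,\ldots,m$.

\begin{center}\tt Algorithm AdapMCML with ISReMC increments\end{center}
\begin{enumerate}\tt
\item Choose the control parameter $\psi_j$.
\item Make $l$ independent weighted draws $(Y_i,W_i)$ for $\psi_j$.
\item Resample $Y_1^0,\ldots,Y_r^0$ from them with probabilities $\propto W_i$.
\item From each $Y_k^0$ run a chain $Y_k^1,\ldots,Y_k^{s+n}$ with kernel $P_{\psi_j}$.
\item Put
\begin{equation}\label{Incr}
 \hat d_j(\th)=\frac1{rn}\sum_{k=1}^r\sum_{i=s+1}^{s+n}
 \overline W\,\frac{f_\th(Y_k^i)}{f_{\psi_j}(Y_k^i)},
 \qquad \overline W=\frac1l\sum_{i=1}^lW_i .
\end{equation}
\end{enumerate}
The output $\them$ is a maximizer, if one exists, of
\[
 \ell_m(\th)=\th\t t(\yo)-\log\hat c_m(\th),\qquad
 \hat c_m(\th)=\frac1m\sum_{j=1}^m\hat d_j(\th).
\]
Since $\ell_m$ is concave, any fixed point of Newton-Raphson iterations for it is a
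maximizer. An \textit{adaptation rule} is any way of performing step 1 for $j\ge2$.
It may use the data, the earlier iterations, extra randomness and even the value of
$\ths$. Given $\psi_j$ and the past, each of the $rn$ terms in \eqref{Incr} has mean
$c(\th)$, because $(Y_k^0,\overline W)$ is again a weighted draw and $P_{\psi_j}$
preserves $\pi_{\psi_j}$; see \cite[Lemma~1]{MNPR}.

\subsection{Bias in large models}

Consider a sequence of models indexed by a size $N\to\infty$, and a fixed point
$\tho$. The next two assumptions are used only in this subsection.

\begin{ass}\label{Smooth}
Near $\tho$ we have $N^{-1}\log c\to p$, where $p$ is of class $C^3$ and
$\Sigma=\nabla^2p(\tho)$ is positive definite. Moreover,
$t(\yo)/N\to\nabla p(\tho)$.
\end{ass}

\begin{ass}\label{Gap}
The kernels are exact: $P_\psi(y,\cdot)=\pi_\psi$. There is a function $g$ of class
$C^2$ such that, for every $\eps>0$,
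\[
 \Pr\big(|N^{-1}\log (W/c(\psi))+g(\psi)|>\eps\big)
\]
is exponentially small in $N$, uniformly for $\psi$ in a fixed neighbourhood of $\tho$.
\end{ass}

Assumption~\ref{Smooth} implies $\ths\to\tho$, by convexity. We call $g$ the
\textit{gap}. It measures how far a typical weight falls below its mean. Define
\[
 \thd=\tho+\Sigma^{-1}\nabla g(\tho).
\]

\begin{theorem}\label{Bias}
Under Assumptions~\ref{Smooth} and~\ref{Gap} there is $C<\infty$ with the following
property. For $0<\kappa\le1$ and $0<R\le\kappa/C$ there is $\eta>0$ such that, if
$mlrn\le\e^{\eta N}$ and $|\psi_j-\tho|\le R$ for all $j$, then both statements below
hold with probability tending to one.
\begin{enumerate}
\item[(a)] If the convex hull of the $\psi_j$ contains the ball of radius $\kappa R$
about $\tho$, then $\them$ exists and $|\them-\thd|\le CR/\kappa$.
\item[(b)] If $\nabla g(\tho)\t(\psi_j-\tho)\le-\kappa R$ for at least one $j$, then
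$\ell_m$ has no maximizer within distance $\kappa/C$ of $\tho$.
\end{enumerate}
\end{theorem}

\begin{proof}
The convex functions $N^{-1}\log c$ converge locally uniformly. By Chernoff's bound,
$\pi_\psi(|t/N-\nabla p(\psi)|>R^2)$ is exponentially small, uniformly near $\tho$.
Choose $\eta\le R^2$ small enough for a union bound over all draws. With probability
tending to one, all weights and all states used in each iteration $j$ satisfy
\[
 \frac{\log W}N=p(\psi_j)-g(\psi_j)+O(R^2),\qquad
 \frac{t(Y_k^i)-t(\yo)}N=\Sigma(\psi_j-\tho)+O(R^2).
\]
The logarithm of a term of \eqref{Incr}, less $\th\t t(\yo)$, equals
\[
 \big[\log\overline W-\psi_j\t t(\yo)\big]+(\th-\psi_j)\t\big(t(Y_k^i)-t(\yo)\big).
\]
By Taylor's formula the bracket is
$N[A-\nabla g(\tho)\t(\psi_j-\tho)+O(R^2)]$, where
$A=p(\tho)-\tho\t\nabla p(\tho)-g(\tho)$. An average of $mrn$ positive terms is within
a factor $mrn$ of the largest one. Hence, simultaneously for all $\th\in\Rl^d$,
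\[
 -\frac{\ell_m(\th)}N=A+\max_j\,(\th-\thd)\t\Sigma(\psi_j-\tho)
 +O\big(R^2(1+|\th-\thd|)\big).
\]
The maximum vanishes at $\thd$. In case (a) it is at least
$\kappa R|\Sigma(\th-\thd)|$. For large $C$ this gives $\ell_m(\th)<\ell_m(\thd)$
whenever $|\th-\thd|>CR/\kappa$. In case (b) it is at least
$R(\kappa-\Vert\Sigma\Vert\,|\th-\tho|)$, which gives the same inequality whenever
$|\th-\tho|\le\kappa/C$.
\qed\end{proof}

The error in (b) does not decrease with $R$. It is caused by a single iteration,
however close to the target all the control parameters are.

\begin{example}
Take annealed draws with exact kernels. Let $\tho\ne0$, and let the convergence and
smoothness in Assumption~\ref{Smooth} hold near the whole segment $[0,\tho]$.
Chernoff's bound for each $t(X_k)$ gives Assumption~\ref{Gap} with
\[
 g(\psi)=p(\psi)-p(0)-\frac1K\sum_{k=0}^{K-1}\psi\t\nabla p(k\psi/K).
\]
Thus $\nabla g(\tho)=\int_0^1\varphi-K^{-1}\sum_{k<K}\varphi(k/K)$, where
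$\varphi(z)=\frac{d}{dz}[z\nabla p(z\tho)]$. This error of a Riemann sum is
$(\varphi(1)-\varphi(0))/(2K)+o(1/K)$, so
\[
 \thd-\tho=\frac1{2K}\Big[\tho+\Sigma^{-1}\big(\nabla p(\tho)-\nabla p(0)\big)\Big]
 +o(1/K),\qquad K\to\infty .
\]
The bracket has a positive inner product with $\Sigma\tho$. The bias is therefore of
exact order $1/K$.
\end{example}

\section{Monte Carlo likelihood in the autologistic model}\label{Auto}

We now drop the assumptions of exact sampling and local adaptation. Let
$\Lambda=\{1,\ldots,L\}^2$, $N=L^2$ and $y\in\{-1,1\}^\Lambda$, with $y_x=-1$ outside
$\Lambda$. Put
\[
 t(y)=\Big(\sum_{x\in\Lambda}y_x,\ \sum_{x\sim x'}y_xy_{x'}\Big),\qquad
 S_x(y)=\sum_{x':\,x'\sim x}y_{x'},
\]
where the second coordinate of $t$ sums over the edges meeting $\Lambda$. This is the
model of \cite[Sect.~4.2]{MNPR}, recoded from $\{0,1\}$ to $\{-1,1\}$. The parameter
$(\th_0,\th_1)$ used there becomes $(\th_0/2+\th_1,\th_1/4)$, and $\ell_m$ is
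unchanged. We call the new coordinates the field and the interaction.

The true parameter is $\beta\uo$, where $\beta>0$ and $\uo=(0,1)$. Throughout we write
\[
 \th=\beta u,\qquad\psi=\beta v,\qquad\nu=N\beta^2,\qquad q(u)=\tfrac12u_1^2+u_2^2 .
\]
The pseudo-likelihood instrumental density of \cite{MNPR} is
\begin{equation}\label{PL}
 h_\psi(y)=\prod_{x\in\Lambda}\frac{\exp(y_x\xi_x)}{2\cosh\xi_x},\qquad
 \xi_x=\beta\big(v_1+v_2S_x(\yo)\big).
\end{equation}
Limits are taken along a sequence of problems, in which the data, the tuning and the
adaptation rule may all vary.

\begin{ass}\label{Data}
We have $\beta\to0$, $\nu\to\infty$ and
\[
 \frac{t(\yo)}{N\beta}\to(0,2),\qquad \frac1N\sum_xS_x(\yo)\to0,\qquad
 \frac1N\sum_xS_x(\yo)^2\to4 .
\]
\end{ass}

\begin{ass}\label{Alg}
The kernel $P_\psi$ is one sweep of the Gibbs sampler, in any deterministic order.
The weighted draws use \eqref{PL}, or are annealed with a fixed $K$. All $\psi_j$ lie
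in a fixed compact neighbourhood $\Psi$ of $0$, and $\psi_1/\beta$ is bounded.
\end{ass}

\begin{ass}\label{Rates}
The numbers $\nu^{-1}\log m$, $\nu^{-1}\log l$ and $\nu^{-1}\log(rn)$ have finite
limits $\rho_m$, $\rho_l$ and $\rho_n$.
\end{ass}

Compactness of $\Psi$ is Assumption~11 of \cite{MNPR}. The burn-in $s\ge1$ is
arbitrary. We check below that data drawn from $\pi_{\beta\uo}$ satisfy the three
limits of Assumption~\ref{Data} in probability. By conditioning, our results hold for
such data too. The gap, in units of $\nu$, will turn out to be
\[
 g(v)=3v_2^2\ \text{ for the density \eqref{PL}},\qquad
 g(v)=q(v)/K\ \text{ for annealed draws}.
\]

\subsection{Fractional moments}

We begin with the first terms of the usual high temperature expansion. Call random
signs $\sigma_1,\ldots,\sigma_N$ \textit{nearly fair} if
$\Ex(\sigma_i|\sigma_1,\ldots,\sigma_{i-1})=O(\beta)$ uniformly. A multilinear
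polynomial $Q=\sum_Ia_I\prod_{i\in I}\sigma_i$ has \textit{size} $\kappa$ if
$a_I=O(\kappa)$ for $I\ne\emptyset$, its degree is $O(1)$, and each variable occurs in
$O(1)$ monomials.

\begin{lemma}\label{Expand}
(a) If the signs are nearly fair and $Q$ has size $\beta^2$, then
$\log\Ex\e^Q=a_\emptyset+O(N\beta^3)$.

(b) If they are independent and uniform and $Q$ has size $\beta$, then
\[
 \log\Ex\e^Q=a_\emptyset+\frac12\sum_{I\ne\emptyset}a_I^2+O(N\beta^3).
\]
\end{lemma}

\begin{proof}
Group the monomials by their last variable: $Q=a_\emptyset+\sum_i\sigma_i\zeta_i$,
where $\zeta_i$ depends on earlier signs. In (a), the conditional mean of
$\e^{\sigma_i\zeta_i}=\cosh\zeta_i+\sigma_i\sinh\zeta_i$ is $1+O(\beta^3)$, and the
claim follows by successive conditioning. In (b), write
\[
 \e^Q=\e^{a_\emptyset}\prod_i\frac{\e^{\sigma_i\zeta_i}}{\cosh\zeta_i}\cdot
 \exp\Big[\frac12\sum_i\zeta_i^2+O(N\beta^4)\Big].
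\]
The product is the density of a nearly fair law. After reduction by $\sigma_i^2=1$,
the polynomial $\sum_i\zeta_i^2$ has size $\beta^2$ and constant term
$\sum_{I\ne\emptyset}a_I^2$. Apply (a).
\qed\end{proof}

Boundary sites contribute $O(L\beta^2)$ to such expansions. Both this and
$O(N\beta^3)$ are $o(\nu)$. Part (b) gives, uniformly for bounded $u$,
\begin{equation}\label{logc}
 \log c(\beta u)=N\log2+\nu q(u)+o(\nu).
\end{equation}
Since $q(u)-2u_2=q(u-\uo)-1$, Assumption~\ref{Data} and Theorem~\ref{Convex} in the
Appendix yield $\ths/\beta\to\uo$.

For data drawn from $\pi_{\beta\uo}$, the limit of $t(\yo)/(N\beta)$ follows from
\eqref{logc} and Chernoff's bound. These data are nearly fair. The other two limits
follow from Markov's inequality and Lemma~\ref{Expand}(a), applied to
$\pm\beta^2\sum_xS_x$ and $\pm\beta^2\sum_x(S_x^2-4)$.

\begin{definition}
A positive random variable $D$ has exponent $F\ge0$ if
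\[
 \log\Ex D^\tau=-\nu\tau(1-\tau)F+o(\nu),\quad\text{uniformly for }\tau\in[-1,1].
\]
\end{definition}

\begin{lemma}\label{Moments}
Under Assumptions~\ref{Data} and~\ref{Alg}, uniformly for bounded $u$ and $v$:

(a) If $Y'$ is the result of two or more sweeps of $P_\psi$, then
$\pi_\th(Y')/\pi_\psi(Y')$ has exponent $q(u-v)$. This is uniform in the initial state
and the number of sweeps.

(b) The ratio $W/c(\psi)$ has exponent $g(v)$.
\end{lemma}

\begin{proof}
Step 1: Let $w\in\Rl^2$ be bounded, and let $Q_0$ have size $\beta^2$ and no constant
term. We claim that, uniformly in $y$,
\begin{equation}\label{Sweep}
 \log\sum_{y'}P_\psi(y,y')\e^{\beta w\t t(y')+Q_0(y')}
 =\nu\big[q(v+w)-q(v)\big]+Q_1(y)+o(\nu),
\end{equation}
where $Q_1(y)=\beta^2w_1v_2\sum_x\sum_{x'\sim x,\,x'>x}y_{x'}$ and $>$ is the order of
the scan. Note that $Q_1$ again has size $\beta^2$ and no constant term.

Indeed, $P_\psi(y,y')=2^{-N}\exp\sum_x(y'_x\xi'_x-\log\cosh\xi'_x)$, where away from
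the boundary
\[
 \xi'_x=\beta v_1+\beta v_2\sum_{x'\sim x,\,x'<x}y'_{x'}
 +\beta v_2\sum_{x'\sim x,\,x'>x}y_{x'} .
\]
For fixed $y$ the sum in the exponential is a polynomial in $y'$ of size $\beta$. Up
to $O(\beta^2)$, and away from the boundary, its nonconstant coefficients $a_I$ are
$\beta v_2$ for an edge, $\beta v_1+\beta v_2\sum_{x'\sim x,\,x'>x}y_{x'}$ for a site
$x$, and zero otherwise. Let $a'_I$ be the coefficients of $\beta w\t t+Q_0$. Apply
Lemma~\ref{Expand}(b) to the sum in \eqref{Sweep} and to $\sum_{y'}P_\psi(y,y')=1$, and
subtract. The left side of \eqref{Sweep} becomes
$\sum_{I\neq\emptyset}(a_Ia'_I+\frac12a_I'^2)+o(\nu)$. There are $N$ sites and
$2N-O(L)$ edges, so this is the right side.

Step 2: Apply \eqref{Sweep} to the last sweep with $w=\tau(u-v)$ and $Q_0=0$. Then
apply it to the preceding sweep with $w=0$, taking for $Q_0$ the polynomial $Q_1$ just
obtained. Up to $o(\nu)$, the result does not depend on the state before these two
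sweeps. Part (a) follows from \eqref{logc} and the identity
\[
 q(v+\tau(u-v))=(1-\tau)q(v)+\tau q(u)-\tau(1-\tau)q(u-v).
\]

Step 3: For the density \eqref{PL} we have
$\Ex W^\tau=\sum_yf_\psi(y)^\tau h_\psi(y)^{1-\tau}$. The logarithm of the summand has
coefficient $\tau\beta v_2$ at an edge and $\beta(v_1+(1-\tau)v_2S_x(\yo))$ at an inner
site $x$. By Lemma~\ref{Expand}(b) and Assumption~\ref{Data},
$\nu^{-1}(\log\Ex W^\tau-\tau N\log2)$ equals, up to $o(1)$,
\[
 \tau^2v_2^2+\frac{v_1^2+4(1-\tau)^2v_2^2}2-(1-\tau)\frac{v_1^2+4v_2^2}2
 =\tau q(v)-3\tau(1-\tau)v_2^2 .
\]
For annealed draws integrate out $X_{K-1},\ldots,X_0$ in turn, using \eqref{Sweep} with
$w=\tau v/K$. The kernel $P_0$ produces a uniform state, so this covers $X_0$. The same
quantity is now, up to $o(1)$,
\[
 \sum_{k=0}^{K-1}\frac{(k+\tau)^2-k^2}{K^2}\,q(v)=\tau q(v)-\tau(1-\tau)\frac{q(v)}K .
\]
Together with \eqref{logc} this proves (b).
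\qed\end{proof}

The rule may also choose parameters at which the Gibbs sampler mixes slowly. The next
lemma deals with them and needs no mixing.

\begin{lemma}\label{Far}
Under Assumption~\ref{Alg} there is $\eta>0$, depending only on $\Psi$, such that for
$L\ge3$ and $\th\in\Psi$, conditionally on $\psi_j$ and the past,
\[
 \Ex\sqrt{\hat d_j(\th)/c(\th)}\le\sqrt{rn}\,\exp\big(-\eta N|\th-\psi_j|^2\big).
\]
\end{lemma}

\begin{proof}
Put $\delta=\th-\psi_j$. Fix $y$ and let
$\Phi(z)=\log\sum_{y'}P_{\psi_j}(y,y')\e^{z\delta\t t(y')}$ for $0\le z\le1$. Then
$\Phi''(z)$ is the variance of $\delta\t t$ under a tilted law. The log-density of this
law is, up to a constant, a sum over sites of uniformly bounded terms, each depending
on one site and its neighbours.

Choose of order $N$ squares of size $3\times3$ in $\Lambda$, at mutual distances at
least $3$. Condition on all signs outside them. The squares become independent, each
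pattern in a square has probability bounded below, and $\delta\t t$ is a sum of
functions of single squares. Flipping a centre whose neighbours are all equal changes
$\delta\t t$ by $2|\delta_1\pm4\delta_2|$. For one of the two signs this is at least
$2|\delta|$. Hence $\Phi''\ge8\eta N|\delta|^2$ for some $\eta>0$. As $\Phi(0)=0$, we get
$\Phi(\frac12)\le\frac12\Phi(1)-\eta N|\delta|^2$.

Let $T$ be a term of \eqref{Incr}, and let $\mathcal G$ be the history before the sweep
which produces it. We have shown that
$\Ex(\sqrt T|\mathcal G)\le\e^{-\eta N|\delta|^2}\sqrt{\Ex(T|\mathcal G)}$. Now use
Jensen's inequality, $\Ex T=c(\th)$ and subadditivity of the square root.
\qed\end{proof}

\subsection{Asymptotics under arbitrary adaptation}

For $F,\rho\ge0$ define
\begin{equation}\label{chi}
 \chi(F,\rho)=\rho-\big(\sqrt F-\sqrt\rho\big)_+^2
 =\inf_{0<\tau\le1}\Big[\frac\rho\tau-(1-\tau)F\Big].
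\end{equation}
This function is continuous, and for positive arguments
\begin{equation}\label{chider}
 \partial_F\chi=-\big(1-\sqrt{\rho/F}\big)_+\in[-1,0],\qquad
 \partial_\rho\chi=\max\big(1,\sqrt{F/\rho}\big).
\end{equation}

\begin{lemma}\label{REM}
Let $\delta>0$. Suppose that each of $D_1,D_2,\ldots$ has, given its past, an exponent
$F_i\in[F-\delta,F+\delta]$, with a common deterministic bound on the $o(\nu)$ terms. If
$\nu^{-1}\log k\to\rho$, then with probability tending to one
\[
 \nu^{-1}\log(D_1+\cdots+D_k)\ge\chi(F,\rho)-4\delta .
\]
If $\rho\le F$, the sum may be replaced by its largest term. The convergence is uniform
over all such sequences.
\end{lemma}

\begin{proof}
Fix $\tau\in[0,1)$ and tilt the conditional law of $D_i$ by $D_i^\tau$. Chernoff's bound,
with moments of orders slightly above and below $\tau$, shows that
$\nu^{-1}\log D_i-(2\tau-1)F_i\to0$ in probability under the tilted law, uniformly. The
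case $\tau=0$ proves the lemma for $\rho=0$.

Let $\rho>0$ and $F_+=F+\delta$. Take $\tau\in(0,1)$ and $\eps>0$ with
$\tau^2F_++\eps<\rho$. Undoing the tilt, we see that eventually the event
\[
 \nu^{-1}\log D_i\ge(2\tau-1)F_+-2\delta-\eps
\]
has conditional probability at least $\exp[-\nu(\tau^2F_++\eps)]$. The number of these
events with $i\le k$ dominates a binomial variable whose mean tends to infinity. With
probability tending to one it is at least half of this mean. Then $\nu^{-1}\log\sum D_i$
is at least $\rho-(1-\tau)^2F_+-2\delta-3\eps$. As
$\tau\uparrow\min(1,\sqrt{\rho/F_+})$, the number $\rho-(1-\tau)^2F_+$ tends to
$\chi(F_+,\rho)\ge\chi(F,\rho)-\delta$. If $\rho\le F$, then $(2\tau-1)F_+$ has the same
limit, which gives the claim about the largest term.
\qed\end{proof}

Rescale the Monte Carlo likelihood by setting
\[
 U_m(u)=-\nu^{-1}\big[\ell_m(\beta u)+N\log2-\log(mlrn)\big].
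\]
This function is convex, and its minimizers are the points $\them/\beta$. Also
$U_m\ge U_1$, because $m\hat c_m\ge\hat c_1$. Define
\begin{equation}\label{V}
\begin{split}
 V(u,v,\rho)={}&q(u-\uo)-1\\
 &+\max_{\substack{\rho_1+\rho_2=\rho\\ \rho_1,\rho_2\ge0}}
 \Big[\chi\big(g(v),\rho_1+\rho_l\big)+\chi\big(q(u-v),\rho_2+\rho_n\big)\Big].
\end{split}
\end{equation}
The next theorem says that a rule affects $U_m$ only through the number of visits it
pays to each region.

\begin{theorem}\label{Limit}
Let Assumptions~\ref{Data}--\ref{Rates} hold. Fix $\eps>0$ and finitely many points $u$.
Take a sufficiently large square centred at $0$, and divide it into sufficiently small
square cells $\Delta$ with centres $v_\Delta$. Let $m_\Delta$ be the number of $j\le m$
with $\psi_j/\beta\in\Delta$. Then, for every adaptation rule, with probability tending
to one,
\[
 \Big|U_m(u)-\max_{\Delta:\,m_\Delta\ge1}V\big(u,v_\Delta,\nu^{-1}\log m_\Delta\big)\Big|
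 \le\eps
\]
at each of these points. The square and the cells do not depend on the rule.
\end{theorem}

\begin{proof}
It is enough to treat one $u$. In iteration $j$ put
\[
 A_j=\sum_{i=1}^l\frac{W_i}{c(\psi_j)},\qquad
 B_j=\sum_{k=1}^r\sum_{i=s+1}^{s+n}\frac{\pi_\th(Y_k^i)}{\pi_{\psi_j}(Y_k^i)} .
\]
Then $A_jB_j=lrn\,\hat d_j(\th)/c(\th)$. By \eqref{logc} and Assumption~\ref{Data},
\[
 U_m(u)=q(u-\uo)-1+\nu^{-1}\log\sum_{j\le m}A_jB_j+o(1).
\]
Take cells on which $g$ and $q(u-\cdot)$ vary by at most $\delta=\eps/10$. Fix a cell,
write $g=g(v_\Delta)$ and $q=q(u-v_\Delta)$, and denote the maximum in \eqref{V} by
$\Xi(\rho)$. Prolong the run beyond iteration $m$ with $\psi_j=\beta v_\Delta$. Let $Z_k$
be the sum of $A_jB_j$ over the first $k$ visits to the cell. Whether an iteration is a
visit is decided before its draws are made. So Lemma~\ref{Moments} applies to each visit
conditionally on its past. In Steps 1 and 2 we fix $\rho\ge0$ and
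$k=\lfloor\e^{\rho\nu}\rfloor$.

Step 1: the upper bound. Let $\tau_1,\tau_2\in(0,1]$ and $\tau=\min(\tau_1,\tau_2)$. At a
visit, subadditivity and Lemma~\ref{Moments} give
\begin{align*}
 \Ex A_j^{\tau_1}&\le l\exp[-\nu\tau_1(1-\tau_1)(g-\delta)+o(\nu)],\\
 \Ex(B_j^{\tau_2}|A_j)&\le rn\exp[-\nu\tau_2(1-\tau_2)(q-\delta)+o(\nu)].
\end{align*}
The second line uses $s\ge1$. Lower both orders to $\tau$ by Jensen's inequality, and
apply Markov's inequality to $Z_k^\tau\le\sum(A_jB_j)^\tau$. We obtain
\[
 \nu^{-1}\log Z_k\le\frac\rho\tau+\frac{\rho_l}{\tau_1}-(1-\tau_1)g
 +\frac{\rho_n}{\tau_2}-(1-\tau_2)q+2\delta+o_{\rm p}(1).
\]
Here $\rho/\tau$ is the maximum of $\rho_1/\tau_1+\rho_2/\tau_2$ over the splittings
in \eqref{V}. The resulting expression is convex in $(\tau_1,\tau_2)$ and linear in
$(\rho_1,\rho_2)$. Theorem~\ref{Minimax} and \eqref{chi} therefore give
$\nu^{-1}\log Z_k\le\Xi(\rho)+2\delta+o_{\rm p}(1)$.

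Step 2: the lower bound. Let $(\rho_1,\rho_2)$ attain $\Xi(\rho)$. We may assume that
$\rho_1=0$ or $\rho_1+\rho_l\le g$. Indeed, as long as both fail, \eqref{chider} shows
that a transfer from $\rho_1$ to $\rho_2$ does not decrease the sum.

Among the first $k$ visits form $\lfloor\e^{\rho_2\nu}\rfloor$ disjoint groups of
$\lfloor\e^{\rho_1\nu}\rfloor$ consecutive ones. Call a visit \textit{heavy} if
\[
 \nu^{-1}\log A_j\ge\chi(g,\rho_1+\rho_l)-4\delta .
\]
Apply Lemma~\ref{REM} to the ratios $W_i/c(\psi_j)$ in a group. Use their sum if
$\rho_1=0$, and their maximum otherwise. Each group contains a heavy visit with
probability $1-o(1)$, uniformly. By Markov's inequality, with probability tending to one
at least half of the groups do.

Heaviness is known before the chains of a visit are run. From the successive heavy visits
keep the terms of $B_j$ with $i=s+1,s+3,\ldots$, which are at least $rn/2$ per visit. If
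this sequence ends, continue it with fresh terms of the same kind. Each kept term
involves at least two new sweeps. So Lemmas~\ref{Moments}(a) and~\ref{REM} apply to the
first $\lceil\lfloor\e^{\rho_2\nu}\rfloor rn/4\rceil$ of them. With probability tending
to one their sum is at least $\exp[\nu(\chi(q,\rho_2+\rho_n)-4\delta)]$, and they all
come from the first $k$ visits. Then $\nu^{-1}\log Z_k\ge\Xi(\rho)-8\delta$.

Step 3: a random number of visits. Apply Steps 1 and 2 on a fine finite grid of
$\rho\in[0,\rho_m+1]$ containing both endpoints. Since $Z_k$ increases with $k$ and $\Xi$
is continuous, with probability tending to one
\[
 |\nu^{-1}\log Z_k-\Xi(\nu^{-1}\log k)|\le9\delta\quad\text{for all }1\le k\le m .
\]
In particular this holds for $k=m_\Delta$ if $m_\Delta\ge1$. The number of cells is
fixed, so replacing their sum by their maximum changes $U_m$ by $o(1)$.

Step 4: the remaining iterations. Let the square contain the disc of radius $R$ about
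$u$, and let $Z'$ be the sum of $A_jB_j$ over $j\le m$ with $\psi_j/\beta$ outside the
square. Lemma~\ref{Far} gives $\Ex\sqrt{Z'}\le mlrn\,\e^{-\eta R^2\nu}$. For any given $M$
we can thus choose $R$ so that $Z'\le\e^{-M\nu}$ with probability tending to one. Since
$\psi_1/\beta$ is bounded, Lemma~\ref{Moments} with $\tau=-1$ gives
$A_1B_1\ge\e^{-M_0\nu}$ with probability tending to one, where $M_0$ does not depend on
$R$. For $M>M_0$ the sum $Z'$ is negligible.
\qed\end{proof}

\section{Lower bounds and optimal adaptation}\label{Lower}

\subsection{Subexponential budgets}

Put $\gamma=g(\uo)$. Thus $\gamma=3$ for the density \eqref{PL} and $\gamma=1/K$ for
annealed draws.

\begin{theorem}\label{Factor}
Let Assumptions~\ref{Data} and~\ref{Alg} hold, with $\log(mlrn)=o(\nu)$ and
$\psi_1=(0,\lambda\beta)$ for a fixed $\lambda\in[0,1)$. Put
\[
 \Gamma=\tfrac12(1+\gamma)(1+\lambda).
\]
For every $\eps>0$ and every adaptation rule, with probability tending to one $\ell_m$
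has no maximizer in
\[
 \{\beta u:\ u_2\le\Gamma-\eps,\ |u|\le1/\eps\}.
\]
The constant $\Gamma$ cannot be increased.
\end{theorem}

\begin{proof}
All three limits in Assumption~\ref{Rates} are zero, and
\[
 V(u,v,0)=u_1v_1+2u_2(v_2-1)-q(v)-g(v).
\]
Let $u^\dagger=(0,1+\gamma)$. Since $q(v)+g(v)\ge(1+\gamma)v_2^2$, we have
$V(u^\dagger,v,0)\le-(1+\gamma)$ for all $v$. Theorem~\ref{Limit} gives
$U_m(u^\dagger)\le-(1+\gamma)+o_{\rm p}(1)$. Applied to the first iteration alone, it
gives
\[
 U_m(u)\ge U_1(u)=-(1+\gamma)+2(1-\lambda)(\Gamma-u_2)+o_{\rm p}(1).
\]
By Theorem~\ref{Convex} the last error is uniform for $|u|\le1/\eps$. This proves the
first claim.

For the second take $m=3$, with $\psi_2$ and $\psi_3$ equal to
$\beta(\pm\delta,1+\delta)$, where $\delta>0$. Then $U_3$ tends to a maximum of three
affine functions. Their slopes $(0,2\lambda-2)$ and $(\pm\delta,2\delta)$ span a triangle
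with $0$ in its interior. The unique minimizer is the point where the three functions
agree, namely
\[
 u_1=0,\qquad u_2=\frac{(q+g)(\delta,1+\delta)-(1+\gamma)\lambda^2}{2(1-\lambda+\delta)} .
\]
So $\hat\th_3/\beta$ tends to this point, and $u_2\to\Gamma$ as $\delta\to0$.
\qed\end{proof}

For the density \eqref{PL} we have $\Gamma=2(1+\lambda)$. The factor is $2$ for a start
at the origin, and it rises towards $4$ as the start approaches the truth from below.
For annealed draws $\Gamma>1$ exactly when $\lambda>(K-1)/(K+1)$.

The theorem also covers a small fixed interaction. Let the data be drawn from the model.
For every $\eps>0$ there is $\eta>0$ such that the conclusion holds with probability at
least $1-\eps$, for every rule, whenever $\beta\le\eta$, $\nu\ge1/\eta$ and
$mlrn\le\e^{\eta\nu}$. Otherwise counterexamples with $\eta=1,\frac12,\frac13,\ldots$
would form a sequence contradicting the theorem.

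\subsection{The threshold for consistency}

Call the algorithm \textit{relatively consistent} if $\them$ exists with probability
tending to one and $|\them-\ths|/|\ths|\to0$ in probability.

\begin{theorem}\label{Threshold}
Let Assumptions~\ref{Data}--\ref{Rates} hold, with the density \eqref{PL}, $\psi_1=0$ and
$\rho_n<1$. Put
\[
 b=1-\sqrt{\rho_n},\qquad
 \mathcal D=\sqrt{\rho_m+b^2}+\sqrt{\rho_m+\rho_l}-\sqrt3\,b .
\]
\begin{enumerate}
\item[(a)] If $\mathcal D<0$, there is $\delta>0$ such that for every adaptation rule,
with probability tending to one, $\ell_m$ has no maximizer within distance
$\delta|\ths|$ of $\ths$.
\item[(b)] If $\mathcal D>0$, $m\ge2$ and $\rho_m+\rho_n>0$, then some rule depending
only on the data and the three limits makes the algorithm relatively consistent.
\end{enumerate}
\end{theorem}

\begin{proof}
Write
\[
 V_1=V(\uo,0,0)=\rho_l+\rho_n-b^2-1,\qquad G(w)=\chi(3w^2,\rho_m+\rho_l)+\rho_n-1 .
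\]
Then $G(b)-V_1=\rho_m+b^2-(\sqrt3\,b-\sqrt{\rho_m+\rho_l})_+^2$ has the sign of
$\mathcal D$. Since $\chi(F,\rho)\le\rho$ and $\partial_\rho\chi\ge1$,
\begin{equation}\label{VG}
 V(u,v,\rho)\le q(u-\uo)+G(v_2)\qquad\text{for }\rho\le\rho_m,
\end{equation}
with equality if $\rho=\rho_m$ and $q(u-v)\le\rho_n$.

\smallskip
\textit{Part (a).} Put $u^z=(0,1+z)$. We claim that for some $z>0$, all $v$ and all
$\rho\le\rho_m$,
\begin{equation}\label{Descent}
 V(u^z,v,\rho)\le\max\{V(\uo,v,\rho),V_1\}-z^2 .
\end{equation}
Choose $\kappa\in(0,b)$ with $G(b-\kappa)<V_1$. The function $G$ is nonincreasing on
$[0,\infty)$. So for $v_2\ge b-\kappa$ the claim follows from \eqref{VG}, provided that
$2z^2\le V_1-G(b-\kappa)$.

Let $v_2<b-\kappa$, and write $q_z=q(u^z-v)$. Then
\begin{equation}\label{qz}
 q_0\ge\rho_n+(b-v_2)^2,\qquad q_0+2\kappa z\le q_z\le(1+z/\kappa)^2q_0 .
\end{equation}
Let $(\rho_1,\rho_2)$ attain the maximum in $V(u^z,v,\rho)$, and put
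$\vartheta=\min\{1,(\rho_2+\rho_n)/q_z\}$. We show that $\vartheta$ stays away from $1$.
If $\rho_2=0$, then $\vartheta\le\rho_n/(\rho_n+\kappa^2)$. If $\rho_2>0$, a transfer from
$\rho_2$ to $\rho_1$ cannot increase the sum, so \eqref{chider} gives
$\rho_1+\rho_l\ge\vartheta g(v)$. Adding $\rho_2+\rho_n\ge\vartheta q_z$ we get
\[
 \rho_m+\rho_l+\rho_n\ge\vartheta\big(3v_2^2+(b-v_2)^2+\rho_n\big)
 \ge\vartheta\big(\tfrac34b^2+\rho_n\big).
\]
But $\mathcal D<0$ implies $\rho_m+\rho_l<(\sqrt3-1)^2b^2<\frac34b^2$. In both cases,
therefore, $\sqrt\vartheta\le1-\omega$ for some $\omega\in(0,1)$ which does not depend on
$z$, $v$ or $\rho$.

Take $z\le\kappa\omega/2$. By \eqref{qz}, $\sqrt{(\rho_2+\rho_n)/q_0}\le1-\omega/2$. So
$\partial_F\chi(F,\rho_2+\rho_n)\le-\omega/2$ for $F\ge q_0$. Using the same pair
$(\rho_1,\rho_2)$ in $V(\uo,v,\rho)$, we obtain
\[
 V(u^z,v,\rho)-V(\uo,v,\rho)\le z^2-\kappa\omega z\le-z^2 .
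\]
This proves \eqref{Descent}.

Now apply Theorem~\ref{Limit} at $u^z$ and $\uo$. We have
$\nu^{-1}\log m_\Delta\le\rho_m+o(1)$ and $U_m(\uo)\ge U_1(\uo)=V_1+o_{\rm p}(1)$. Hence,
with probability tending to one,
\[
 U_m(u^z)\le U_m(\uo)-z^2/2 .
\]
By the same theorem and \eqref{VG}, with probability tending to one
$U_m-U_m(\uo)$ is at most a constant $C$ at the four points $\uo+(\pm1,\pm1)$. Convexity
then gives $U_m(u)\ge U_m(\uo)-C|u-\uo|$ for all $u$. So no minimizer satisfies
$|u-\uo|<z^2/(2C)$. Part (a) follows because $\ths/\beta\to\uo$.

\smallskip
\textit{Part (b).} For $j\ge2$ take $\psi_j=(0,w\,t_2(\yo)/(2N))$, with $w$ chosen below.
Then $\psi_j/\beta\to v=(0,w)$. By Theorem~\ref{Limit}, $U_m(u)$ tends in probability to
\[
 U(u)=\max\{V(u,0,0),V(u,v,\rho_m)\}.
\]
This limit is convex. By Theorem~\ref{Convex} it suffices to show that it has a strict
local minimum at $\uo$.

If $\rho_n>0$, choose $w\in(b,1)$ with $G(w)>V_1$. Near $\uo$ we have $q(u-v)<\rho_n$, so
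equality holds in \eqref{VG} and $U(u)=q(u-\uo)+G(w)$.

If $\rho_n=0$, then $b=1$ and $\rho_m>0$. Take $w=1$, so that $U(\uo)=G(1)$. Let
$q=q(u-\uo)>0$. For small $\rho_2>0$ we have $q+\chi(q,\rho_2)=2\sqrt{q\rho_2}$, and hence
$U(u)\ge G(1)+2\sqrt{q\rho_2}-O(\rho_2)>G(1)$.
\qed\end{proof}

The algorithm simulates $\mathcal C=m(l+r(s+n))$ configurations. We can now minimize this
cost over all tunings and all rules.

\begin{corollary}\label{Cost}
Let Assumptions~\ref{Data} and~\ref{Alg} hold, with the density \eqref{PL} and
$\psi_1=0$. Put $\rho_\star=(1-1/\sqrt3)^2$.
\begin{enumerate}
\item[(a)] If $\limsup\nu^{-1}\log\mathcal C<\rho_\star$, no rule gives relative
consistency. For every $\rho>\rho_\star$, some rule and some tuning with
$\mathcal C\le\e^{\rho\nu}$ do.
\item[(b)] If $\log(lrn)=o(\nu)$ and $\nu^{-1}\log m\to\rho_m<\infty$, then relative
consistency is impossible for $\rho_m<1/3$ and attainable for $\rho_m>1/3$.
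\item[(c)] If, in addition, $\psi_j=0$ for all $j$, then (b) holds with $1$ in place
of $1/3$.
\end{enumerate}
\end{corollary}

\begin{proof}
(a) Pass to a subsequence on which Assumption~\ref{Rates} holds. Then
$\rho_m+\rho_l\le\rho$ and $\rho_m+\rho_n\le\rho$ for some $\rho<\rho_\star$. Thus
$\sqrt3\,b>1$ and
\[
 \mathcal D\le\sqrt{\rho+2b-1}-(\sqrt3\,b-\sqrt\rho).
\]
Since $1+\sqrt{3\rho}<\sqrt3$,
\[
 (\sqrt3\,b-\sqrt\rho)^2-(\rho+2b-1)=3b^2-2b(1+\sqrt{3\rho})+1>(\sqrt3\,b-1)^2 .
\]
So $\mathcal D<0$. Conversely, take $m=2$, $r=s=1$ and
$\rho_l=\rho_n\in(\rho_\star,\min(\rho,1))$. Then $\mathcal D=1-\sqrt3\,b>0$.

(b) Here $\mathcal D=\sqrt{\rho_m+1}+\sqrt{\rho_m}-\sqrt3$, which is increasing and
vanishes at $1/3$.

(c) Here $U_m(u)$ tends to $q(u-\uo)-1+\chi(q(u),\rho_m)$. For $\rho_m>1$ this has a strict
minimum at $\uo$. For $\rho_m<1$ its value at $(0,z)$, $z\ge1$, is $2(\sqrt{\rho_m}-1)z$,
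so $\uo$ is not a minimizer. Apply Theorem~\ref{Convex}.
\qed\end{proof}

Part (c) is ordinary importance sampling from the uniform law. It agrees with the
Kullback-Leibler rule of \cite{CD} and is included for comparison. Parts (a) and (b) are
not thresholds for estimating the norming constant. For the rules used just above them,
\eqref{VG} shows that $\hat c_m(\beta\uo)/c(\beta\uo)$ is still exponentially small,
although the maximizer is accurate.

\subsection{Conclusions}

The consistency theorem of \cite{MNPR} cannot be strengthened to a guarantee polynomial in
the lattice size, even for a weakly dependent autologistic model and the best adaptation
rule. In the limit studied here, adaptation lowers the exponent of the cost from $1$ to
$(1-1/\sqrt3)^2$ and no further. This does not conflict with the experiments in
\cite{MNPR}. Their fitted interactions correspond to $\nu\approx3.5$ and $\nu\approx2.6$,
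with nonzero fields.

A longer burn-in does not help, since $s$ appears in none of the bounds. Neither does mild
discounting of early iterations. Multiplying the increments by factors between
$\e^{-o(\nu)}$ and $1$ keeps $U_m$ convex and changes it by $o(1)$.

The bounds concern the maximizer of the averaged likelihood, with the same tuning in all
iterations. They are not bounds on the estimation problem itself, which is easy at weak
dependence. They do not apply to methods which discard the past or estimate the relative
weights of iterations from the chains. Theorems~\ref{Factor} and~\ref{Threshold} also say
nothing about a start at the maximum pseudo-likelihood estimate. The exact threshold at a
fixed interaction remains open.

\appendix
\section{Appendix: two facts about convex functions}

\begin{theorem}[\cite{Pollard}]\label{Convex}
If random convex functions on $\Rl^d$ converge pointwise in probability to a finite
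deterministic function, then the limit is convex and the convergence is uniform on compact
sets, in probability.
\end{theorem}

Consequently, if the limit has a unique minimizer, then minimizers exist with probability
tending to one and converge to it. To see this, compare the values at that point and on a
small sphere around it.

\begin{theorem}[\cite{Sion}]\label{Minimax}
Let $X$ and $T$ be convex subsets of Euclidean spaces, with $X$ compact. If
$\phi:X\times T\to\Rl$ is continuous, concave in its first argument and convex in its
second, then $\inf_T\max_X\phi=\max_X\inf_T\phi$.
\end{theorem}

\end{document}
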